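# On the Convergence of a Class of Nonlinear Approximation Methods for Definable Problems without a Compactness Assumption

Claude

*Autonomous unpublished manuscript*

Reemtsen proved that a class of linearization methods for nonlinear approximation, in an arbitrary norm and under infinitely many linear constraints, has stationary accumulation points if the parameters stay in a compact set. We add two vanishing penalty terms to these methods. Suppose that the approximating family is continuously differentiable, that the problem is definable in an o-minimal structure, and that a tolerance in the algorithm decays fast enough. Then, without any compactness assumption, the whole sequence of approximating functions has a limit almost everywhere, and for discrete problems it converges in norm. The parameters converge to a stationary point whenever they have a feasible accumulation point. A polynomial example shows that the unmodified methods lack these properties.

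## 1. INTRODUCTION

DEFINITION 1.1. An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^k$ which contains the semialgebraic sets, is closed under Boolean operations, products and coordinate projections, and whose members in $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*. A map is definable if its graph is.

The semialgebraic sets form such a structure. A larger one, $\mathbb R_{\rm an,exp}$, also contains the exponential function and the restrictions of analytic functions to compact boxes [14]. Thus rational functions, exponential sums, tensor formats and neural networks with logistic activation are definable families.

Let $T\subset\mathbb R^n$ be compact, let $\|\cdot\|$ be a norm on $C(T)$, and let $f\in C(T)$. Let $A\subseteq\mathbb R^p$ be open and $F:A\to C(T)$ differentiable. Let $P$ be the solution set of arbitrarily many affine constraints $u_i(a)\ge0$, $v_j(a)=0$, and suppose that $E=A\cap P\neq\emptyset$. We consider the problem

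$$\text{minimize } z(a)=\|f-F(a)\|\quad\text{over } a\in E. \tag{1.1}$$

DEFINITION 1.2. Put $W(a)=P-a$ and $m(a,h)=\|f-F(a)-F'(a)h\|$. A point $a\in E$ is *stationary* if $m(a,h)\ge z(a)$ for all $h\in W(a)$. The set of stationary points is denoted by $\Lambda$.

The methods of Reemtsen [21] minimize $m(a_k,\cdot)$ over a bounded part of $W(a_k)$ and then search along the resulting direction. His main result [21, Theorem 3.1] says that all accumulation points of $(a_k)$ are stationary, provided that $F$ is continuously differentiable and the $a_k$ lie in a compact subset of $E$. As he remarks, the last assumption is hard to verify. It may also be false: frequencies of an exponential sum can coalesce, and the terms of a tensor can diverge while their sum stays bounded [11]. In such cases one is interested in the functions $F(a_k)$ rather than in the parameters.

The closest later result for methods of this type that we know is due to Pauwels [20]. For definable data and a twice continuously differentiable map into a finite-dimensional space, the iterates of a regularized Gauss–Newton method either converge or tend to infinity. In the second case the theorem gives no information on $F(a_k)$.

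Our main result, Theorem 3.2, covers both cases for a modification of Reemtsen's methods. For definable problems and a sufficiently small tolerance, the functions $F(a_k)$ have a limit almost everywhere. The set $T$ may be a continuum, there may be infinitely many constraints, and $F'$ need only be continuous. Neither a best approximation nor a stationary point has to exist.

Section 2 contains an inequality of Kurdyka–Łojasiewicz type which holds on unbounded sets and measures steps in the function space. Section 3 gives the algorithms and the convergence theorems, including a simpler method for discrete semialgebraic problems with finitely many constraints. Section 4 contains examples and a comparison with earlier work. Quoted facts on definable sets are listed in Appendix 1, and all proofs are in Appendix 2.

## 2. A GENERAL DESCENT INEQUALITY

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes positive constants. The following assumption is always in force.

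ASSUMPTION B.1. *$F$ is continuously Fréchet differentiable on $A$ with respect to the norm $\|\cdot\|+\|\cdot\|_\infty$.*

For discrete problems and for the maximum norm this is exactly the smoothness assumption of [21].

We measure a step in two ways. First, fix a finite Borel measure $\mu$ on $T$. For a number or a vector $v$ put $\gamma(v)=v/\sqrt{1+|v|^2}$, and define

$$G(a)=\big(\gamma\circ F(a),\,\gamma(a)\big)\in Y=L_1(\mu)\times\mathbb R^p,\qquad \|(u,v)\|_Y=\int_T|u|\,d\mu+\sum_{i=1}^p|v_i|.$$

By B.1, $G$ is continuously differentiable. Second, fix a $C^1$ function $\rho:A\to[1,\infty)$ such that all sets $\{a\in E\mid\rho(a)\le R\}$ are compact, and put $r=\log\rho$. If $E$ is closed, one can take $\rho(a)=1+|a|^2$. In general one adds $q(a)^{-2}$, where $q$ is a $C^1$ function with zero set $\mathbb R^p\setminus A$.

ASSUMPTION B.2. *The sets $A,E,T$ and the functions $(a,x)\mapsto F(a)(x)$, $m$ and $\rho$ are definable in one o-minimal structure. The measure $\mu$ is a finite sum of unit point masses and of images of Lebesgue measure under continuous definable maps $\phi:U\to T$, where the sets $U$ are bounded and open in Euclidean spaces.*

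*Remark 2.1.* Counting measure on a finite $T$ and Lebesgue measure on a definable $T$ are admissible. For definable $A$, a definable $\rho$ exists by (F6) of Appendix 1, and $E$ is definable if the coefficient vectors of the constraints form definable sets. If $T$, $f$ and $F$ are definable, then so is $m$ in each of the following cases:

(a) $\|\cdot\|$ is the maximum norm.

(b) $T$ is finite and the norm is definable. This includes all $l_q$-norms in $\mathbb R_{\rm an,exp}$.

(c) $\|\cdot\|$ is the Lebesgue $L_q$-norm with rational $q$, the data are globally subanalytic, and the structure is $\mathbb R_{\rm an,exp}$. Indeed, parameter integrals of globally subanalytic functions are definable in that structure [7].

The integral $\|G'(a)h\|_Y$ need not be definable in the given structure. The next lemma supplies a substitute. A *definable family of curves* is a definable map $(R,t)\mapsto a_R(t)\in E$ on a subset of $\mathbb R^2$. We write $I_R$ for the domain of $a_R$.

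LEMMA 2.1. *Under B.2 there is a definable upper semicontinuous function $N:E\times\mathbb R^p\to[0,\infty)$ such that*

(i) *$N(a,sh)=|s|N(a,h)$ for $s\in\mathbb R$, and $\|G'(a)h\|_Y\le N(a,h)$;*

(ii) *$\sup_R\int_{I_R}N(a_R(t),\dot a_R(t))\,dt<\infty$ for every definable family of curves.*

THEOREM 2.1. *Assume B.2 and let $c\in\mathbb R$. There are $t_0>0$ and continuous, strictly increasing, definable functions $\sigma,\tau:(0,t_0]\to(0,1]$, tending to $0$ at $0$, with*

$$\int_0^{t_0}\frac{dt}{\sigma(t)}<\infty \tag{2.1}$$

*and the following property. For every $a\in E$ with $t=z(a)-c\in(0,t_0]$ there is an $h\in W(a)$ such that*

$$m(a,h)+\sigma(t)N(a,h)+\tau(t)\,|r'(a)h|<z(a). \tag{2.2}$$

*Remark 2.2.* In general $1/\tau$ cannot be integrable. If $T$ is a point, $f=0$, $F(a)=1/a$, $E=[1,\infty)$, $\rho=1+a^2$ and $c=0$, then (2.2) forces $\tau(t)<t$. This is why the algorithm below uses two different weights.

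## 3. A CLASS OF ALGORITHMS WITH VANISHING PENALTIES

As in [21], let $|\cdot|_*$ be any norm on $\mathbb R^p$, let $l:E\to[0,\infty)$ be continuous and positive on $E\setminus\Lambda$, and put

$$\Omega(a)=\{h\in W(a)\mid |h|_*\le l(a)\}.$$

We require $a+\Omega(a)\subseteq A$. Let $\varepsilon:(0,1]\to(0,1]$ be nondecreasing with $\varepsilon(0+)=0$. For $a,b\in E$ and $0<\lambda\le1$ define

$$\begin{aligned}
z_{a,\lambda}(b)&=z(b)+\lambda\|G(b)-G(a)\|_Y+\varepsilon(\lambda)\,|r(b)-r(a)|,\\
m_\lambda(a,h)&=m(a,h)+\lambda\|G'(a)h\|_Y+\varepsilon(\lambda)\,|r'(a)h|,\\
\Delta_\lambda(a)&=z(a)-\min_{h\in\Omega(a)}m_\lambda(a,h).
\end{aligned}$$

Also put $\Delta_0(a)=z(a)-\min_{\Omega(a)}m(a,\cdot)$. By convexity, $\Delta_0(a)=0$ if and only if $a\in\Lambda$.

ALGORITHM. Choose $a_0\in E$ and put $\lambda_{-1}=1$. For $k=0,1,\dots$:

1. If $a_k\in\Lambda$, stop.
2. Let $\lambda_k$ be the first of the numbers $\lambda=\lambda_{k-1},\lambda_{k-1}/2,\lambda_{k-1}/4,\dots$ for which
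$$\Delta_\lambda(a_k)\ge\varepsilon\big(\lambda/\rho(a_k)\big). \tag{3.1}$$
3. Let $d_k$ be any minimizer of $m_{\lambda_k}(a_k,\cdot)$ on $\Omega(a_k)$.
4. Let $a_{k+1}$ be any minimizer of $z_{a_k,\lambda_k}$ on the segment $[a_k,a_k+d_k]$.

Step 2 terminates, because $\Delta_\lambda(a_k)\to\Delta_0(a_k)>0$ as $\lambda\to0$. Steps 3 and 4 are one step of Reemtsen's method for approximating $(f,G(a_k),r(a_k))$ by $(F,G,r)$ in a weighted sum norm. In particular, Step 3 is still a linear approximation problem. The functions $N,\sigma,\tau$ are not used by the algorithm.

LEMMA 3.1. *For each compact $K\subseteq E$ and each $\delta>0$ there is an $\eta>0$ such that $a_k\in K$ and $\Delta_{\lambda_k}(a_k)\ge\delta$ imply $z_{a_k,\lambda_k}(a_{k+1})\le z(a_k)-\eta$.*

The first theorem needs no definability. It shows that the modification retains the conclusion of [21, Theorem 3.1].

THEOREM 3.1. *Suppose that the algorithm does not stop. Then:*

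(i) *$z(a_k)$ decreases strictly, and $\lambda_k\to0$.*

(ii) *Every accumulation point of $(a_k)$ in $E$ is stationary.*

(iii) *For each of the infinitely many $k$ with $\lambda_k<\lambda_{k-1}$ and all $h\in\Omega(a_k)$,*

$$z(a_k)-m(a_k,h)\le2\lambda_k\|G'(a_k)h\|_Y+\varepsilon(2\lambda_k)\big(1+|r'(a_k)h|\big). \tag{3.2}$$

*If $E$ is closed, $\rho=1+|a|^2$, $l(a)\le C(1+|a|)$ and $\|\cdot\|_{L_1(\mu)}\le C\|\cdot\|$, then $\Delta_0(a_k)\to0$ along these $k$.*

DEFINITION 3.1. The function $\varepsilon$ is *negligible* for an o-minimal structure if every positive definable function $\psi$ on an interval $(0,s_1]$ satisfies $\varepsilon(s)\le\psi(s)$ for all sufficiently small $s$.

*Remark 3.1.* One choice serves all problems in a structure. By (F5), $e^{-1/s}$ is negligible for the semialgebraic sets, and $1/\exp_{\lceil1/s\rceil}(1/s)$ is negligible for $\mathbb R_{\rm an,exp}$. Here $\exp_j$ is the $j$-fold iterate of the exponential function.

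In the general case, pass to the structure generated by the finitely many data. Its functions belong to countably many definable families. By (F5) there are positive nondecreasing functions $\psi_1,\psi_2,\dots$ on $(0,1]$ such that each positive definable function exceeds one of them near $0$. Then $\varepsilon(s)=\min\{s,\min_{j\le1/s}\psi_j(s)\}$ is negligible.

LEMMA 3.2. *Assume B.2, let $l$ be definable and $\varepsilon$ negligible, and let $c,t_0,\sigma$ be as in Theorem 2.1. There is an $s_0>0$ such that $\Delta_\lambda(a)\ge\varepsilon(\lambda/\rho(a))$ whenever*

$$a\in E,\qquad t=z(a)-c\in(0,t_0],\qquad 0<\lambda\le\min\{s_0,\sigma(t)\}.$$

This leads to the main result.

THEOREM 3.2. *Assume B.1 and B.2, and let $l$ be definable and $\varepsilon$ negligible. For every $a_0\in E$, either the algorithm stops at a stationary point or the following statements hold, with $c=\lim z(a_k)$ and the corresponding $\sigma$.*

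(i) *For all large $k$,*

$$\sum_{j\ge k}\|G(a_{j+1})-G(a_j)\|_Y\le2\int_0^{z(a_k)-c}\frac{dt}{\sigma(t)}<\infty. \tag{3.3}$$

(ii) *The limit $u(x)=\lim_kF(a_k)(x)$ exists in $[-\infty,\infty]$ for $\mu$-almost every $x$.*

(iii) *Either $\sum|a_{k+1}-a_k|<\infty$ and $(a_k)$ converges to a point of $\Lambda\cup\partial A$, or $|a_k|\to\infty$ and $a_k/|a_k|$ converges. In particular, if $(a_k)$ has an accumulation point in $E$, it converges to a stationary point.*

*Moreover, there is a $t^*>0$, independent of $a_0$, such that $z(a_0)\le\inf_Ez+t^*$ implies that $z(a_k)$ reaches or tends to $\inf_Ez$.*

For the usual norms the limit is finite, and more can be said.

COROLLARY 3.1. *Let $(a_k)$ be an infinite sequence as in Theorem 3.2.*

(a) *If $T$ is finite and $\mu$ is counting measure, then $\sum\|F(a_{k+1})-F(a_k)\|<\infty$.*

(b) *If $\|\cdot\|$ is the maximum norm, then $\sum\|F(a_{k+1})-F(a_k)\|_{L_1(\mu)}<\infty$. Further, $F(a_k)\to u$ in $L_q(\mu)$ for $1\le q<\infty$, and $|f-u|\le c$ almost everywhere.*

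(c) *If $\|\cdot\|$ is the norm of $L_q(\mu)$, $1\le q<\infty$, then $\|f-u\|_{L_q(\mu)}\le c$, and $F(a_k)\to u$ in $L_s(\mu)$ for $1\le s<q$.*

COROLLARY 3.2. *In case (b), let $T$ be an interval, $\mu$ Lebesgue measure, and $F(a)(x)=\sum_{i=1}^qb_ie^{\omega_ix}$ with $a=(b,\omega)$. Then $(F(a_k))$ converges uniformly on every compact subset of the interior of $T$.*

For discrete semialgebraic problems with finitely many constraints, the tolerance $\varepsilon$ can be avoided. Fix $\nu\ge0$ and replace Steps 2–4 by the following rule. Let $d_k$ minimize

$$m(a_k,h)+\nu\|F'(a_k)h\|^2\quad\text{over } h\in\Omega(a_k). \tag{3.4}$$

Put $\delta_k=z(a_k)-m(a_k,d_k)$ and $a_{k+1}=a_k+\alpha_kd_k$, where $\alpha_k$ is the first of the numbers $\alpha=1,\frac12,\frac14,\dots$ with

$$z(a_k+\alpha d_k)\le z(a_k)-\tfrac12\alpha\delta_k,\qquad\|F(a_k+\alpha d_k)-F(a_k)\|\le2\alpha\|F'(a_k)d_k\|. \tag{3.5}$$

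THEOREM 3.3. *Let $T$ be finite, $A=\mathbb R^p$, and $E$ a polyhedron. Let $F$ be $C^1$ and semialgebraic, let the norm be semialgebraic, and let $l(a)/(1+|a|)$ lie between two positive constants. Suppose that $\nu>0$, or that $\nu=0$ and the norm comes from an inner product. Then the method (3.4), (3.5) is well defined. If it does not stop, its accumulation points are stationary, $\liminf\Delta_0(a_k)=0$, and there is a $\theta>0$ such that for large $k$*

$$\sum_{j\ge k}\|F(a_{j+1})-F(a_j)\|\le C\big(z(a_k)-\lim_jz(a_j)\big)^\theta .$$

Thus for discrete least squares problems of this kind the directions of [21] can be kept, and only the choice of the step length changes.

## 4. GENERAL DISCUSSION

We first show that some modification of the methods of [21] is necessary, even for bounded iterates.

EXAMPLE 4.1. Let $T$ have three points, $E=\mathbb R^2$, $f=0$ and $l\equiv1$. Let $\|\cdot\|$ and $|\cdot|_*$ be maximum norms, and put

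$$F(\xi,\eta)=\big(1+\eta^2,\ 1-\eta^2(2-\xi^2),\ \xi/2\big).$$

At $(\frac12,\eta)$ with $0<\eta\le\frac12$, put $s=1+2h_2/\eta$. The linearization has the components

$$1+\eta^2s,\qquad1-\tfrac74\eta^2s+\eta^2h_1,\qquad\tfrac14+\tfrac12h_1.$$

The mean of the first two with weights $\frac7{11}$ and $\frac4{11}$ is $1+\frac4{11}\eta^2h_1$. Hence the linear problem has the value $1-\frac4{11}\eta^2$. Its unique solution is $h_1=-1$, $s=-\frac4{11}$, that is, $h_2=-\frac{15}{22}\eta$.

Along this direction $z=1+\eta^2(1-\frac{15}{22}\alpha)^2$, so the exact line search gives $\alpha=1$. By symmetry in $\xi$, the algorithm of [21, Theorem 3.1], started at $(\frac12,\frac12)$, produces

$$a_k=\tfrac12\big((-1)^k,(7/22)^k\big).$$

Neither $(a_k)$ nor $(F(a_k))$ converges, although the data are polynomial and every step is uniquely determined.

On a continuum, convergence in the given norm cannot be asserted in Theorem 3.2.

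EXAMPLE 4.2. Take the $L_1$-norm on $T=[0,1]$, $f=0$, $A=\mathbb R$, $E=[1,\infty)$ and $F(a)(x)=(1+a)\max\{1-ax,0\}^2$. Then $z(a)=(1+a)/(3a)$ and $\Lambda=\emptyset$, so $a_k\to\infty$ by Theorem 3.1. Thus $F(a_k)\to0$ on $(0,1]$, whereas $\|F(a_k)\|\to\frac13$.

We turn to earlier work. For convex outer functions on finite-dimensional spaces, stationarity of accumulation points is treated by Burke [5] and by Burke and Engle [6]. Convergence of the whole sequence was obtained by Absil, Mahony and Andrews [1] for analytic objectives and by Pauwels [20] for definable composite ones, in both cases unless the iterates tend to infinity. Theorem 3.2 concerns a different algorithm from that of [20]. It requires one derivative instead of two, admits the range $C(T)$, and also describes the escaping case.

For escaping *gradient flows* much is known. Kranz, Gallon, Dereich and Jentzen [17] treat the limiting value for definable network losses, and the last assertion of Theorem 3.2 is the analogue of their threshold result. Do, Jentzen and Kuckuck [12] prove convergence in direction for definable $C^1$ potentials. Non-oscillation of definable gradient trajectories is established in [19]; along a non-oscillating trajectory every definable function has a limit. These results concern continuous time and a differentiable objective. They do not apply to the iterations considered here, in which $z$ may be nonsmooth and $F'$ need not be uniformly continuous along the iterates.

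For least squares, Schneider and Uschmajew [22] obtain convergence in the image space by working directly on a closed variety, using its tangent cones and a retraction. Theorem 3.3 needs no description of the closure of $F(E)$. It applies, for instance, to Gauss–Newton approximation by tensors of bounded rank, where that closure can be strictly larger than $F(E)$ [11].

Several ideas in the proofs are borrowed. Selecting a definable curve of points with small slope is Kurdyka's method [18]; see [3] for the nonsmooth inequality. The use of large level sets of $\rho$ follows the study of asymptotic critical values [8], and the term with $\tau$ is related to the gradient inequality at infinity in [9]. The weight in the proof of Lemma 2.1 measures the normal velocity of a moving graph, an idea akin to that of Daniilidis and Drusvyatskiy [10]. Penalizing the length of a step goes back to Ekeland [16] and is known in optimization as dry friction [2]. The final summation is the classical one, as in [1]. To our knowledge, inequality (2.2) with its two weights, and the resulting convergence of the approximating functions, are new.

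We do not estimate the number of iterations. When the parameters escape, the limit need not belong to $F(E)$, and it is stationary only in the asymptotic sense of Theorem 3.1(iii).

## APPENDIX 1

We use the following facts; see [13, 15], and [14] for the growth bound in $\mathbb R_{\rm an,exp}$.

**(F1)** Sets described by first-order formulas in definable data are definable. In particular, suprema, infima and derivatives of definable functions are definable.

**(F2)** A definable condition on $t>0$ either holds for all small $t$ or fails for all small $t$. On some interval $(0,t_1)$, a definable function of $t>0$ is $C^1$ and is either constant or has a nowhere vanishing derivative. A definable function on an open set is differentiable outside a Lebesgue null set.

**(F3)** Every definable family of nonempty sets has a definable selection.

**(F4)** Let $g(w,t)$ be definable, with $t\in\mathbb R$. The domain of $g(w,\cdot)$ splits into points and open intervals on which this function is $C^1$ and monotone. The number of pieces is bounded independently of $w$. Hence $\sup_w\int|\partial_tg(w,t)|\,dt<\infty$ if $g$ is bounded.

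**(F5)** For a definable family $g(w,\cdot)$ of functions on $(1,\infty)$ there is one definable function $\chi$ such that, for each $w$, $|g(w,t)|\le\chi(t)$ for all large $t$. A semialgebraic function of $t$ is eventually bounded by a power of $t$. A function definable in $\mathbb R_{\rm an,exp}$ is eventually bounded by some $\exp_j(t)$.

**(F6)** Every closed definable subset of $\mathbb R^p$ is the zero set of a definable $C^1$ function.

**(F7)** For small $t>0$, a semialgebraic function of $t$ is a convergent Laurent series in $t^{1/j}$, for some positive integer $j$, with finitely many negative powers.

## APPENDIX 2

*Proof of Lemma 2.1.* The quantity $\|G'(a)h\|_Y$ is a finite sum, and it suffices to construct a majorant for each term. The components of $\gamma(a)$ and the point masses give terms $|g'(a)h|$ with $g$ bounded, definable and $C^1$. By (F4), each such term can serve as its own majorant.

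The other terms are

$$\int_U|\partial_ag(a,y)h|\,dy,\qquad g(a,y)=\gamma\big(F(a)(\phi(y))\big).$$

Here $g$ is definable, $|g|\le1$, and $\partial_ag$ is jointly continuous and bounded in $y$ for fixed $a$. By B.1 the definable function

$$\omega(a,b)=\sup_{y\in U}|\partial_ag(a,y)-\partial_ag(b,y)|$$

is continuous. Let $U_a$ be the set on which $g(a,\cdot)$ is differentiable. It has full measure in $U$ by (F2). Applying (F4) on lines parallel to the coordinate axes, and then Fubini's theorem, we find a constant $V$ with

$$\int_U\big(1+|\partial_yg(a,y)|\big)\,dy\le V\qquad\text{for all } a\in E. \tag{A.1}$$

Define

$$N_0(a,h)=V\sup_{y\in U_a}\frac{|\partial_ag(a,y)h|}{1+|\partial_yg(a,y)|},\qquad N_1(a,h)=\inf_{b\in E}\big\{N_0(b,h)+V\omega(a,b)|h|\big\}.$$

Both functions are definable and absolutely homogeneous in $h$, and $N_1\le N_0$. Each $N_0(b,\cdot)$ is a finite seminorm. So $N_1$ is an infimum of continuous functions and is upper semicontinuous. By (A.1), for every $b\in E$,

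$$\int_U|\partial_ag(a,y)h|\,dy\le\int_U|\partial_ag(b,y)h|\,dy+V\omega(a,b)|h|\le N_0(b,h)+V\omega(a,b)|h|.$$

Thus $N_1$ satisfies (i).

Now let $a_R(t)$ be a definable family of curves. Wherever $\dot a_R(t)$ exists, choose definably a point $y_R(t)\in U_{a_R(t)}$ at which the quotient in $N_0(a_R(t),\dot a_R(t))$ is at least half its supremum. Put $w_R(t)=g(a_R(t),y_R(t))$. Since $\partial_ag$ is continuous, $g$ is jointly differentiable at every $(a,y)$ with $y\in U_a$. Therefore, for all but finitely many $t\in I_R$,

$$\dot w_R=\partial_ag\,\dot a_R+\partial_yg\,\dot y_R,$$

and consequently

$$N_1(a_R,\dot a_R)\le N_0(a_R,\dot a_R)\le2V\big(|\dot w_R|+|\dot y_R|\big).$$

The families $w_R$ and $y_R$ are bounded and definable, so (F4) gives (ii). ∎

*Proof of Theorem 2.1.* For $t,\lambda,\kappa>0$ let $S(t,\lambda,\kappa)$ be the set of all $a\in E$ with $z(a)=c+t$ and

$$m(a,h)+\lambda N(a,h)+\kappa|r'(a)h|\ge z(a)\qquad\text{for all } h\in W(a).$$

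These sets increase with $\lambda$ and $\kappa$. They form a definable family, because $r'=\rho'/\rho$ is definable. We must find $\sigma,\tau$ with $S(t,\sigma(t),\tau(t))=\emptyset$. Below, "integrable" means integrable on some interval $(0,t_1)$. We begin with two observations.

First, let $a(\cdot)$ be a curve in $E$ with $z(a(t'))=c+t'$ for $t'$ near $t$. If it is differentiable at $t$ and $a(t)\in S(t,\lambda,\kappa)$, then

$$1\le\lambda N(a(t),\dot a(t))+\kappa\,|(r\circ a)'(t)|. \tag{A.2}$$

Indeed, for small $s>0$ the vector $h=a(t-s)-a(t)$ lies in $W(a(t))$, and

$$m(a(t),h)=z(a(t-s))+o(s)=z(a(t))-s+o(s).$$

Insert this in the definition of $S$, divide by $s$, and use the homogeneity and upper semicontinuity of $N$.

Second, for a definable function $\varphi\ge0$:

$$\text{if } \frac1{\varphi(t)+t}\text{ is integrable, then }\varphi(t)>4t\text{ for small } t\text{, and }\frac1\varphi\text{ is integrable.} \tag{A.3}$$

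For otherwise (F2) gives $\varphi(t)\le4t$ for all small $t$, which is impossible since $1/t$ is not integrable. The last assertion follows from $\varphi+t\le2\varphi$.

*Step 1: points far away.* Let $\sigma_1(t)$ be the supremum of $0$ and of all $\lambda\in(0,1]$ for which $\rho$ is bounded on $S(t,\lambda,1)$; this includes the case of an empty set. We claim that $\sigma_1(t)>4t$ for small $t$ and that $1/\sigma_1$ is integrable.

This is clear if $\sigma_1\ge\frac12$ near $0$. Otherwise $\lambda(t)=\sigma_1(t)+t\le1$ on an interval $(0,t_1)$. For each $t$ in this interval, $\rho(S(t,\lambda(t),1))$ is an unbounded definable subset of $[1,\infty)$. It therefore contains all large numbers. Put

$$I_R=\{t\in(0,t_1)\mid R\in\rho(S(t,\lambda(t),1))\}.$$

For $t\in I_R$ choose definably $a_R(t)\in S(t,\lambda(t),1)$ with $\rho(a_R(t))=R$. Since $r\circ a_R$ is constant, (A.2) and Lemma 2.1 give

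$$\int_{I_R}\frac{dt}{\lambda(t)}\le\int_{I_R}N(a_R,\dot a_R)\,dt\le C,$$

with $C$ independent of $R$. Each $t\in(0,t_1)$ belongs to $I_R$ for all large $R$. By Fatou's lemma $1/\lambda$ is integrable, and (A.3) proves the claim.

*Step 2: the second weight.* For small $t$, the function

$$M(t)=\sup\Big(\{1/t\}\cup\rho\big(S(t,\sigma_1(t)/2,1)\big)\Big)$$

is finite and definable, and $M(0+)=\infty$. So $M$ is $C^1$ with $M'<0$ near $0$. Put $\tau_1=\min\{1,M/(4|M'|)\}$. We claim that every definable curve in $E$ with $\rho(a(t))\le M(t)$ for small $t$ satisfies

$$\tau_1(t)\,|(r\circ a)'(t)|\le\tfrac12\qquad\text{for small } t. \tag{A.4}$$

If not, then by (F2) the definable function $(r\circ a)'$ is continuous, has constant sign, and exceeds $2|M'|/M$ in modulus on an interval $(0,t_2]$. Integration gives

$$|r(a(t))-r(a(t_2))|\ge2\log M(t)-2\log M(t_2).$$

As $t\to0$, this contradicts $0\le r(a(t))\le\log M(t)$.

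*Step 3: the remaining points.* Let $\sigma_2(t)$ be the supremum of $0$ and of all $\lambda\in(0,\sigma_1(t)/2]$ with $S(t,\lambda,\tau_1(t))=\emptyset$. We claim that $\sigma_2$ is positive near $0$ and that $1/\sigma_2$ is integrable.

If $\sigma_2\ge\sigma_1/4$ near $0$, this follows from Step 1. Otherwise $\lambda(t)=\sigma_2(t)+t\le\sigma_1(t)/2$ for small $t$, because $\sigma_1(t)>4t$. Then we can choose a definable curve

$$a(t)\in S(t,\lambda(t),\tau_1(t))\subseteq S(t,\sigma_1(t)/2,1).$$

It satisfies $\rho(a(t))\le M(t)$. By (A.2) and (A.4), $1/\lambda(t)\le2N(a(t),\dot a(t))$ for small $t$. The right side is integrable by Lemma 2.1, and (A.3) proves the claim.

Finally put $\sigma=\min\{\sigma_2/2,\sqrt t\}$ and $\tau=\min\{\tau_1,t\}$. These functions are positive and definable and tend to $0$. By (F2) they are continuous and strictly increasing on some interval $(0,t_0]$. For small $t_0$ we have (2.1), and $S(t,\sigma(t),\tau(t))=\emptyset$ by the definition of $\sigma_2$. ∎

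*Proof of Lemma 3.1.* The pairs $(a,d)$ with $a\in K$ and $d\in\Omega(a)$ form a compact set. Hence the segments $[a,a+d]$ lie in one compact subset of $A$, on which $F'$, $G'$ and $r'$ are uniformly continuous. Since $\lambda,\varepsilon(\lambda)\le1$, there is an $\alpha\in(0,1]$ such that

$$z_{a,\lambda}(a+\alpha d)\le m_\lambda(a,\alpha d)+\alpha\delta/2$$

for all these pairs and all $\lambda\in(0,1]$. By convexity, $m_{\lambda_k}(a_k,\alpha d_k)\le z(a_k)-\alpha\delta$. So $\eta=\alpha\delta/2$ has the required property. ∎

*Proof of Theorem 3.1.* (i) By (3.1) and Lemma 3.1 with $K=\{a_k\}$,

$$\lambda_k\|G(a_{k+1})-G(a_k)\|_Y+\varepsilon(\lambda_k)\,|r(a_{k+1})-r(a_k)|<z(a_k)-z(a_{k+1}). \tag{A.5}$$

Thus $z(a_k)$ decreases strictly. If $\lambda_k\not\to0$, then $\lambda_k$ equals a constant $\lambda$ for large $k$. Summing (A.5) shows that $r(a_k)$ is bounded. So the iterates lie in a compact set $\{a\in E\mid\rho(a)\le R\}$, and (3.1) gives $\Delta_\lambda(a_k)\ge\varepsilon(\lambda/R)>0$ for large $k$. By Lemma 3.1, every late step lowers $z$ by at least a fixed amount. This contradicts $z\ge0$.

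(ii) Suppose that a subsequence tends to $\hat a\in E\setminus\Lambda$. By convexity there is a $b\in P$ with $|b-\hat a|_*<l(\hat a)$ and $m(\hat a,b-\hat a)<z(\hat a)$. For large $k$ in the subsequence, $b-a_k\in\Omega(a_k)$. Since $\lambda_k\to0$, we have along the subsequence

$$\liminf\Delta_{\lambda_k}(a_k)\ge z(\hat a)-m(\hat a,b-\hat a)>0.$$

Lemma 3.1 again gives infinitely many decreases of at least a fixed size, which is impossible.

(iii) If $\lambda_k<\lambda_{k-1}$, then (3.1) failed for $2\lambda_k$. Hence $\Delta_{2\lambda_k}(a_k)<\varepsilon(2\lambda_k)$, which gives (3.2). Let $h$ minimize $m(a_k,\cdot)$ on $\Omega(a_k)$. Then $\|F'(a_k)h\|\le2z(a_0)$. The derivative of $\gamma$ at $v$ has norm at most $(1+|v|^2)^{-1/2}$. Under the additional assumptions, $\|G'(a_k)h\|_Y$ and $|r'(a_k)h|$ are therefore bounded independently of $k$. The assertion follows from (3.2). ∎

*Proof of Lemma 3.2.* Choose $c_0>0$ with $c_0|h|_*\le|h|$ for all $h$. For $a\in E$ with $t=z(a)-c\in(0,t_0]$, let $\delta(a)$ be the supremum of

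$$z(a)-m(a,b-a)-\sigma(t)N(a,b-a)-\tau(t)\,|r'(a)(b-a)| \tag{A.6}$$

over all $b\in P$ with $|b-a|<c_0l(a)$.

By Theorem 2.1, $a\notin\Lambda$, so $l(a)>0$. By the convexity of $m(a,\cdot)$ and the homogeneity of the other terms, (2.2) persists when $h$ is multiplied by a factor in $(0,1]$. Hence $\delta(a)>0$. The function $\delta$ is definable. It is also lower semicontinuous: for fixed $b$, the expression (A.6) is lower semicontinuous in $a$, and the condition $|b-a|<c_0l(a)$ is open.

For $0<s\le\sigma(t_0)$ the set

$$K_s=\{a\in E\mid\sigma^{-1}(s)\le z(a)-c\le t_0,\ \rho(a)\le1/s\}$$

is compact. With the convention $\inf\emptyset=\infty$, the function

$$\psi(s)=\min\Big\{\tau(\sigma^{-1}(s)),\ \inf_{K_s}\delta\Big\}$$

is therefore positive and definable. Choose $s_0\in(0,\sigma(t_0)]$ with $\varepsilon\le\psi$ on $(0,s_0]$.

Now let $a,t,\lambda$ be as in the lemma. Then $\lambda\le\sigma(t)$ and $\varepsilon(\lambda)\le\tau(\sigma^{-1}(\lambda))\le\tau(t)$. With Lemma 2.1(i) this gives $\Delta_\lambda(a)\ge\delta(a)$. For $s=\lambda/\rho(a)$ we have $s\le\lambda$, $\sigma^{-1}(s)\le t$ and $\rho(a)\le1/s$. Thus $a\in K_s$, and $\delta(a)\ge\psi(s)\ge\varepsilon(s)$. ∎

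*Proof of Theorem 3.2.* Suppose that the algorithm does not stop, and put $t_k=z(a_k)-c$. By Theorem 3.1, $t_k$ decreases strictly to $0$, and there is a $k_0$ with

$$t_{k_0}\le t_0,\qquad\lambda_{k_0}<\lambda_{k_0-1},\qquad2\lambda_{k_0}\le s_0.$$

For $k\ge k_0$ let $j$ be the last index in $[k_0,k]$ with $\lambda_j<\lambda_{j-1}$. Then $\lambda_k=\lambda_j$, and (3.1) failed at $a_j$ for the value $2\lambda_j\le s_0$. Lemma 3.2 shows that

$$2\lambda_k=2\lambda_j>\sigma(t_j)\ge\sigma(t_k). \tag{A.7}$$

With (A.5) we obtain

$$\|G(a_{k+1})-G(a_k)\|_Y\le\frac{2(t_k-t_{k+1})}{\sigma(t_k)}\le2\int_{t_{k+1}}^{t_k}\frac{dt}{\sigma(t)}.$$

Summation proves (i).

By (i) and monotone convergence, the series $\sum_k|\gamma(F(a_{k+1})(x))-\gamma(F(a_k)(x))|$ is finite for almost every $x$. Since $\gamma$ extends to a homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$, this proves (ii).

Also by (i), the sequence $(\gamma(a_k))$ has finite length, and so has a limit $w$ with $|w|\le1$. If $|w|=1$, then $|a_k|\to\infty$ and $a_k/|a_k|\to w$. If $|w|<1$, then $\gamma^{-1}$ is Lipschitz near $w$, and $(a_k)$ has finite length. Its limit lies in $P\cap\overline A$. Unless it lies on $\partial A$, it belongs to $E$ and is stationary by Theorem 3.1(ii). This proves (iii).

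For the last assertion, apply Theorem 2.1 and Lemma 3.2 with $c=\inf_Ez$, and let $t^*$ be the resulting $t_0$. There is no stationary point with $0<z-c\le t^*$. So a run with $z(a_0)\le c+t^*$ can stop only at the level $c$. For an infinite run, the derivation of (A.7) applies to $t_k=z(a_k)-c\in(0,t^*]$. It gives $\sigma(t_k)\to0$, and hence $t_k\to0$. ∎

*Proof of Corollaries 3.1 and 3.2.* We have $\|F(a_k)\|\le\|f\|+z(a_0)$. In cases (a) and (b), all values $F(a_k)(x)$ therefore lie in one compact interval, on which $\gamma'$ is bounded below by a positive constant. So (3.3) gives the two summability statements. The rest of (b) follows from Theorem 3.2(ii) and bounded convergence. Part (c) follows from Fatou's lemma and Vitali's theorem.

For an exponential sum $v$ with $q$ terms and an interior point $x$ of $T$, Borwein and Erdélyi [4] proved that

$$|v'(x)|\le\frac{2q-1}{\operatorname{dist}(x,\partial T)}\,\|v\|_\infty .$$

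Thus $(F(a_k))$ is equicontinuous on compact subintervals of the interior. It converges on a dense set, and hence uniformly on these subintervals. ∎

*Proof of Theorem 3.3.* Let $D(a)$ be $z(a)$ minus the minimum of $m(a,h)+\nu\|F'(a)h\|^2$ on $\Omega(a)$. A minimizer $h$ of $m(a_k,\cdot)$ satisfies $\|F'(a_k)h\|\le2z(a_0)$. Testing with $sh$ gives

$$\delta_k\ge D(a_k)\ge\max_{0\le s\le1}\big\{s\Delta_0(a_k)-4\nu z(a_0)^2s^2\big\}. \tag{A.8}$$

In particular, $\delta_k>0$ if $a_k\notin\Lambda$.

*Step 1: stationarity.* Since $\|F'(a_k)d_k\|\ge\delta_k$, both tests in (3.5) hold as soon as

$$\|F(a_k+\alpha d_k)-F(a_k)-\alpha F'(a_k)d_k\|\le\alpha\delta_k/2.$$

Hence $\alpha_k$ exists. Moreover, $\alpha_k$ is bounded away from $0$ along any subsequence on which $a_k$ is bounded and $\delta_k$ is bounded away from $0$. Since $\sum\alpha_k\delta_k\le2z(a_0)$, there is no such subsequence.

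As in the proof of Theorem 3.1(ii), $\Delta_0$ is bounded away from $0$ near a nonstationary point. By (A.8), all accumulation points are therefore stationary.

If $\liminf\delta_k>0$, then $\sum\alpha_k<\infty$. The estimate $1+|a_{k+1}|\le(1+C\alpha_k)(1+|a_k|)$ then shows that $(a_k)$ is bounded, which we have just excluded. So $\liminf\delta_k=0$, and (A.8) gives $\liminf\Delta_0(a_k)=0$.

*Step 2: the size of a direction.* We have

$$\|F'(a_k)d_k\|^2\le C\delta_k. \tag{A.9}$$

For $\nu>0$ this follows by comparing $d_k$ with $h=0$ in (3.4). For $\nu=0$, the vector $F'(a_k)d_k$ is the metric projection of $f-F(a_k)$ onto the convex set $F'(a_k)\Omega(a_k)$, which contains $0$. Therefore

$$\|F'(a_k)d_k\|^2\le z(a_k)^2-m(a_k,d_k)^2\le2z(a_0)\delta_k.$$

*Step 3: a lower bound for $D$.* Choose $c_0>0$ such that

$$\widetilde\Omega(a)=\{h\in W(a)\mid|h|\le c_0(1+|a|)\}\subseteq\Omega(a).$$

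Define $\widetilde D\le D$ by using $\widetilde\Omega$ in place of $\Omega$. This function is semialgebraic.

Put $c=\lim z(a_k)$ and $t_k=z(a_k)-c>0$. By (F2), the level set $\{a\in E\mid z(a)=c+t\}$ is nonempty for all small $t>0$. Choose a semialgebraic curve $a(t)$ in these level sets such that $\widetilde D(a(t))$ exceeds the infimum of $\widetilde D$ on the level set by at most $t^2$.

The curve $\Gamma(t)=F(a(t))$ is bounded. By (F7) there is a $\beta\in(0,1)$ such that, for small $t$,

$$\|\dot\Gamma(t)\|\le Ct^{\beta-1},\qquad\|\ddot\Gamma(t)\|\le Ct^{\beta-2}.$$

Also by (F7), each semialgebraic function $g$ satisfies $t|\dot g(t)|\le C|g(t)|$ for small $t$. Apply this to the coordinates of $a(t)$ and to the functions $u_i(a(t))\ge0$, where $u_i\ge0$ is a finite system of affine inequalities describing $E$. It follows that, for some $c_1\in(0,\frac12]$,

$$h=-s\dot a(t)\in\widetilde\Omega(a(t))\qquad\text{for } 0\le s\le c_1t.$$

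For this $h$ we have $F'(a(t))h=-s\dot\Gamma(t)$. Taylor's formula for $\Gamma$ yields

$$m(a(t),h)+\nu\|F'(a(t))h\|^2\le\|f-\Gamma(t-s)\|+C_1s^2t^{\beta-2}=z(a(t))-s+C_1s^2t^{\beta-2}.$$

The value $s=t^{2-\beta}/(2C_1)$ is admissible for small $t$ and gives $\widetilde D(a(t))\ge t^{2-\beta}/(4C_1)$. By the choice of the curve,

$$\delta_k\ge\widetilde D(a_k)\ge\frac{t_k^{2-\beta}}{4C_1}-t_k^2\ge\frac{t_k^{2-\beta}}{8C_1}\qquad\text{for large } k. \tag{A.10}$$

*Step 4: summation.* From (3.5), (A.9) and (A.10) we obtain, for large $k$,

$$\|F(a_{k+1})-F(a_k)\|\le C\alpha_k\sqrt{\delta_k}\le\frac{2C(t_k-t_{k+1})}{\sqrt{\delta_k}}\le C_2\int_{t_{k+1}}^{t_k}t^{\beta/2-1}\,dt.$$

Summation proves the theorem with $\theta=\beta/2$. ∎
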